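# Only the D-Criterion Is Efficient in Collaborative Experiment Design: A Full Characterization and the Exact Price of Anarchy

Claude

*Autonomous unpublished manuscript*

## Abstract

In federated learning, each participant collects the data that serves its own population, and nobody plans the pooled sample. For linear experiment design, Huang, Karimireddy and Jordan showed that the pooled sample is nevertheless optimal if the agents use the D-criterion, and that this fails for four other standard criteria. We determine all the criteria for which it holds. In every dimension $d\ge2$, a monotone criterion that admits best responses makes federated learning efficient if and only if it is a positive multiple of $\log\det$, up to additive constants. The criterion may depend arbitrarily on the agent's design space, and it need not be continuous, concave or symmetric. Under a nonlinear convex sampling cost, no criterion is efficient. We also give an exact formula for the price of anarchy of every coordinate-free criterion. In dimension $d\ge2$, the price of anarchy is $\sqrt d$ for the G-criterion and infinite for the A-, E- and V-criteria.

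## 1 Introduction

When several hospitals fit one model to pooled data, each enrolls patients until the next one is no longer worth the cost to that hospital. The composition of the pooled sample is a by-product of these separate decisions. Its quality therefore depends on how the participants measure uncertainty.

Huang, Karimireddy and Jordan [6] made this precise for linear experiment design. Each agent samples from her own design space, pays for each sample, and evaluates the shared estimator on the span of that space. Their Proposition 4.2 shows that, with a common price and the D-criterion, the equilibria of federated learning are globally D-optimal. It also shows, case by case, that the analogous statement fails for the E-, A-, V- and G-criteria.

Five examples leave room for many other candidates. There are Kiefer's criteria and nonlinear transforms of the determinant. There are also criteria that, like G and V, are tailored to the agent's design space. This leads to our first question.

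> *Can any way of valuing information, other than the log-determinant, lead self-interested agents to an efficient design?*

A counterexample also says little about the size of the loss. A criterion that wastes a few percent of the samples might be acceptable in practice. Hence our second question.

> *How many samples can a given criterion waste at equilibrium?*

We measure inefficiency by the *waste* of a design: the factor by which the number of samples could be cut without losing information in any direction. This measure does not depend on the principal's objective. Our contributions are the following.

- We characterize the efficient criteria (Theorem 4.2). They are the functions $a\log\det+b_X$, where $a>0$ is the same for all design spaces $X$. Every other criterion fails even the weaker requirement that equilibria exist and waste no samples.
- We show that under a nonlinear convex cost no criterion is efficient (Proposition 4.5). For convex costs, this settles the caveat raised in [6, Remark 4.3].
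- We compute the price of anarchy of every coordinate-free criterion (Theorem 5.2). For concave spectral criteria it equals the multiplicative distortion between the criterion and $\log\det$ (Proposition 5.3). For the five standard criteria we find it in each dimension (Proposition 5.4).

**Related work.** The model is that of [6], and so is the sufficiency half of Theorem 4.2. The closest other work is on linear regression as a public good [3, 15]. There, all agents share one objective on the full covariance matrix. Roussillon et al. [15, Theorem 2] show that with linear costs every convex, increasing, homogeneous objective then yields an optimal design, and they observe that strictly convex costs generally destroy this. Their price of anarchy compares social costs. In our setting agents care about different subspaces, which is what singles out one criterion.

Incentives to share data are also studied in [1, 4, 7, 12], and Hedman [5] studies coordination among cooperating Bayesian designers. We know of no earlier characterization of the efficient criteria.

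Our proofs use two classical ideas. The first is the comparison of designs in the Loewner order, including the fact that points inside the symmetric convex hull of a design space are dominated [2, 13]. The second is the recovery of payoffs from choices by an envelope argument, as in revenue equivalence [10, 11].

**Notations.** For $w\in\mathbb R^n_+$, put $|w|=\sum_iw_i$. The Euclidean norm is $\|\cdot\|$, the Loewner order is $\preceq$, and $\langle A,B\rangle=\operatorname{tr}(A^\top B)$. The standard basis vectors are $e_i$.

## 2 Experiment Design for One Agent

### 2.1 Design spaces and criteria

A sample at $x\in\mathbb R^d$ is an observation of $\theta^\top x$ with independent noise of unit variance. A *design space* $X=(x_i)$ is a finite nonempty list of nonzero vectors, with repetitions allowed. Let $r$ be the dimension of its span. Fix a matrix $A\in\mathbb R^{d\times r}$, depending only on the span, whose columns are an orthonormal basis of it. In the local coordinates $z_i=A^\top x_i$, a design $w\ge0$ has information matrix
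$$M_X(w)=\sum_iw_iz_iz_i^\top .$$
We write criteria as functions of the information matrix rather than of its inverse.

**Definition 2.1 (Criterion).** A *criterion* $f$ assigns to each design space $X$ a real function $f_X$ on positive definite $r\times r$ matrices, extended by $-\infty$ to singular positive semidefinite ones. We require two properties.

- **(C1)** If $0\prec L\preceq L'$, then $f_X(L)\le f_X(L')$. Moreover, $f_X(L)<f_X(\lambda L)$ for $\lambda>1$.
- **(C2)** For all $N\succeq0$ and $c>0$, the following maximum is attained:
$$W_N(c)=\max_{w\ge0}\ \big\{f_X(N+M_X(w))-c|w|\big\}.\tag{1}$$

No relation is assumed between the functions $f_X$ for different $X$. The standard criteria are
$$f_D=\log\det L,\qquad f_A=-\operatorname{tr}L^{-1},\qquad f_E=-\lambda_{\max}(L^{-1}),$$
$$f_G=-\max_iz_i^\top L^{-1}z_i,\qquad f_V=-\operatorname{avg}_i\,z_i^\top L^{-1}z_i .$$
They are concave and satisfy (C1). They satisfy (C2) because they are continuous, grow at most logarithmically, and tend to $-\infty$ at singular matrices.

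### 2.2 Best responses

Problem (1) is that of an agent who pays $c$ per sample and receives outside information $N$ for free. Its maximizers are her *best responses* to $N$.

**Definition 2.2 (Rest point).** A pair $(L,w)$ with $L\succ0$ is a *rest point* of $X$ at price $c$ if $N=L-M_X(w)$ is positive semidefinite and $w$ is a best response to $N$. We call $z_i^\top L^{-1}z_i$ the *variance* of point $i$ at this rest point.

## 3 Experiment Design with Strategic Agents

### 3.1 The federated learning game

An *instance* is a finite family of design spaces $X_1,\dots,X_K$ that together span $\mathbb R^d$. Agent $k$ chooses the weights $w_{G_k}$ of her own points. The pooled information is $M(w)=\sum_iw_ix_ix_i^\top$, where the sum runs over the points of all agents.

Standard federated learning gives the pooled estimator to everyone. The local information and the utility of agent $k$ are
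$$L_k(w)=\big(A_k^\top M(w)^{-1}A_k\big)^{-1},\qquad u^{(k)}(w)=f_{X_k}(L_k(w))-c|w_{G_k}|.\tag{2}$$
As in [6], the utility is $-\infty$ if $M(w)$ is singular. Every point of agent $k$ satisfies $x_i=A_kz_i$, so
$$x_i^\top M(w)^{-1}x_i=z_i^\top L_k(w)^{-1}z_i.\tag{3}$$

An *equilibrium* is a pure Nash equilibrium with $M(w)\succ0$. By Lemma B.1, this means that $(L_k(w),w_{G_k})$ is a rest point for every $k$. By (C1), each agent then does at least as well as she could alone. So equilibria are the strategic responses of [6].

### 3.2 Waste

**Definition 3.1 (Waste).** The *waste* of a design $w$ with $M(w)\succ0$ is
$$\omega(w)=\frac{|w|}{\min\{|w'|:\ w'\ge0,\ M(w')\succeq M(w)\}}\ \ge1,$$
where $w'$ ranges over designs on the same instance.

A minimizer $w'$ satisfies
$$M(w'/|w'|)\succeq\omega(w)\,M(w/|w|).\tag{4}$$
If $\omega(w)>1$, then $w/|w|$ is therefore suboptimal for every principal whose objective satisfies (C1).

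## 4 Efficiency in Standard Federated Learning

### 4.1 The efficient criteria

**Definition 4.1 (Efficient criterion).** Federated learning is *incentive-compatibly efficient* for $f$ if the following holds for every instance and every price $c>0$. An equilibrium exists, and for every equilibrium $w$, the measure $w/|w|$ maximizes $f_X(M_X(\pi))$ over probability vectors $\pi$ on the pooled design space $X$.

This is [6, Definition 4.1], with existence stated so that the condition cannot hold vacuously.

**Theorem 4.2 (Characterization).** *Fix $d\ge2$ and a criterion $f$ on $\mathbb R^d$. The following are equivalent.*

1. *There are a number $a>0$ and constants $b_X$ such that $f_X(L)=a\log\det L+b_X$ for all $X$ and all $L\succ0$.*
2. *Federated learning is incentive-compatibly efficient for $f$.*
3. *For every instance and every price, an equilibrium exists and every equilibrium has waste $1$.*

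Statement 3 does not mention the principal's objective. By (4), the conclusion is thus unchanged if the principal uses a criterion unrelated to that of the agents. The theorem also excludes $(\det L)^{1/r}$ and $\frac1r\log\det L$, although for a single experimenter they have the same optimal designs as the D-criterion.

The proof is in Appendix A.1. Agents who own a single point must all stop sampling at the same variance $\tau(c)$. Surrounding any other agent with such agents shows that she must act like a D-agent facing the price $\tau(c)$. A three-point design space then forces $\tau$ to be linear, and an envelope argument recovers $f$.

**Remark 4.3 (The hypotheses are needed).** The theorem fails for $d=1$, where the A-criterion is also efficient because only the longest points are sampled.

It also fails if statement 3 is required at only one price $c_0$. The criterion $\log\det L-(\max_iz_i^\top L^{-1}z_i-c_0)_+$ has the same best responses as $f_D$ at that price, since the penalty vanishes at those responses.

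One price does suffice if $f_X$ depends only on the span of $X$. In that case, multiplying all points by $\lambda$ is equivalent to dividing the price by $\lambda^2$.

**Remark 4.4 (Existence).** For concave criteria, the existence clause can be dropped from statements 2 and 3. The proof uses it only for instances in which each agent owns one point. In such an instance, let $m_i$ be an optimal sample size for agent $i$ acting alone. By Lemma B.3 and concavity, any maximizer of $\log\det M(w)-\sum_iw_i/m_i$ is an equilibrium.

### 4.2 Nonlinear costs

Replace the cost in (2) by $c\,C(|w_{G_k}|)$. Here $C:\mathbb R_+\to\mathbb R_+$ is convex, $C(0)=0$, and $C(n)>0$ for $n>0$. One might hope that a criterion adapted to $C$ would compensate for its curvature. No criterion does.

**Proposition 4.5 (Linear costs are necessary).** *Let $d\ge2$ and suppose that $C$ is not linear. For every criterion, there are a price and an instance with at most $d+1$ single-point agents that has no equilibrium of waste $1$.*

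As in [6], efficiency here concerns the allocation of samples, and not the total of the agents' costs. From now on costs are linear unless stated otherwise.

## 5 Price of Anarchy

### 5.1 An exact formula

Call $f$ *coordinate-free* if it is defined in all dimensions and has the form $f_X=F_Z$. Here $Z=(z_i)$ is the list of local coordinates, and $F_{UZ}(ULU^\top)=F_Z(L)$ for all orthogonal $U$. This says that the choice of $A$ and the position of the subspace do not matter. All the standard criteria are coordinate-free.

**Definition 5.1 (Price of anarchy).** Following the worst-case approach of [9], let $\mathrm{POA}_d(f,c)$ be the supremum of $\omega(w)$ over all equilibria of all instances in $\mathbb R^d$ at price $c$. Put $\mathrm{POA}(f,c)=\sup_d\mathrm{POA}_d(f,c)$.

Two single-agent quantities determine this number:
$$v^+=\sup\ \max_iz_i^\top L^{-1}z_i,\qquad v^-=\inf_{w\ne0}\ \frac1{|w|}\sum_iw_i\,z_i^\top L^{-1}z_i .$$
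Both range over all design spaces and all their rest points $(L,w)$ at price $c$. Thus $v^+$ is the largest variance an agent will tolerate, and $v^-$ is the smallest average variance at which an agent will still pay.

**Theorem 5.2 (Exact price of anarchy).** *For every coordinate-free criterion and every $c>0$,*
$$\mathrm{POA}(f,c)=\frac{v^+}{v^-},$$
*where the ratio is $\infty$ if $v^+=\infty$ or $v^-=0$.*

The main work is the lower bound. The two extreme rest points may have different ranks and unrelated information matrices. They must be placed in one equilibrium in such a way that the tolerant agents' points could replace the paying agents' points in every direction.

### 5.2 Distance from the D-criterion

Call a coordinate-free criterion *spectral* if $F_Z=F_r$ depends on $Z$ only through its rank $r$. For such a criterion, let $\alpha$ and $\beta$ be the infimum and the supremum of
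$$\frac{F_r(L')-F_r(L)}{\log\det L'-\log\det L}$$
over all $r$ and all $0\prec L\preceq L'$ with $L\ne L'$.

**Proposition 5.3 (Stability).** *For every concave spectral criterion and every $c>0$, we have $\mathrm{POA}(f,c)=\beta/\alpha$.*

Such a criterion is therefore efficient within a factor $\rho$ exactly when its increments lie between those of $a\log\det$ and $\rho a\log\det$ for some $a>0$. For example, $\log\det L+\log\det(I+L)$ has $\alpha=1$ and $\beta=2$, so its price of anarchy is $2$.

### 5.3 The standard criteria

**Proposition 5.4 (Fixed dimension).** *For all $d\ge2$ and $c>0$, the price of anarchy is as follows.*

| Criterion | D | G | A | E | V |
|---|---|---|---|---|---|
| $\mathrm{POA}_d$ | $1$ | $\sqrt d$ | $\infty$ | $\infty$ | $\infty$ |

*The value is also $\infty$ for Kiefer's criteria $-(\frac1r\operatorname{tr}L^{-p})^{1/p}$ with $p>0$. In all the infinite cases, the waste is unbounded even if the best equilibrium of each instance is selected.*

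The D- and G-criteria have the same optimal designs [8], yet in the game they differ by a factor of $\sqrt d$.

## 6 Conclusions

Among all monotone criteria that admit best responses, and all convex costs, standard federated learning is efficient only for the log-determinant with a linear cost. For coordinate-free criteria, the worst-case loss is the ratio of two variances that can be read off the single-agent problem.

Some questions remain open. The formula in Theorem 5.2 is a supremum over all dimensions, and its lower bound uses design points of very different lengths. We have not determined the price of anarchy of a general criterion in a fixed dimension or under norm constraints. We also do not treat nonconvex costs. Finally, we do not know whether Theorem 4.2 survives if only one equilibrium of each instance must be efficient.

## References

[1] K. Donahue and J. Kleinberg. Optimality and stability in federated learning: A game-theoretic approach. arXiv:2106.09580, 2021.

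[2] G. Elfving. Optimum allocation in linear regression theory. *Annals of Mathematical Statistics*, 23, 1952.

[3] N. Gast, S. Ioannidis, P. Loiseau and B. Roussillon. Linear regression from strategic data sources. arXiv:1309.7824.

[4] R. Hakim, C. Papadimitriou and M. Yannakakis. Fair data-exchange mechanisms. arXiv:2602.11417, 2026.

[5] M. Hedman. MD-BED: Coordinating multiple designers in Bayesian experimental design. arXiv:2611.37272, 2026.

[6] B. Huang, S. P. Karimireddy and M. I. Jordan. Evaluating and incentivizing diverse data contributions in collaborative learning. arXiv:2306.05592, 2023.

[7] S. P. Karimireddy, W. Guo and M. I. Jordan. Mechanisms that incentivize data sharing in federated learning. arXiv:2207.04557, 2022.

[8] J. Kiefer and J. Wolfowitz. The equivalence of two extremum problems. *Canadian Journal of Mathematics*, 12, 1960.

[9] E. Koutsoupias and C. Papadimitriou. Worst-case equilibria. *STACS*, 1999.

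[10] P. Milgrom and I. Segal. Envelope theorems for arbitrary choice sets. *Econometrica*, 70, 2002.

[11] R. B. Myerson. Optimal auction design. *Mathematics of Operations Research*, 6, 1981.

[12] A. D. Procaccia, H. Shao and I. Shapira. Incentives in federated learning with heterogeneous agents. arXiv:2509.21612, 2025.

[13] F. Pukelsheim. *Optimal Design of Experiments*. SIAM, 2006.

[14] R. T. Rockafellar. *Convex Analysis*. Princeton University Press, 1970.

[15] B. Roussillon, N. Gast, P. Loiseau and P. Mertikopoulos. Asymptotic degradation of linear regression estimates with strategic data sources. arXiv:2106.14636, 2021.

## A Omitted Proofs

The lemmas used below are in Appendix B and do not depend on this appendix.

### A.1 Proof of Theorem 4.2

**1 implies 2.** This is the argument of [6], included for completeness. By Lemma B.1, Lemma B.3 and (3), $w$ is an equilibrium if and only if $a\,x_i^\top M(w)^{-1}x_i\le c$ for all $i$, with equality when $w_i>0$. By Lemma B.3 again, these $w$ are the maximizers of $a\log\det M(w)-c|w|$. A maximizer exists, and each one maximizes the determinant among designs of the same total weight.

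**2 implies 3.** This follows from (4) and (C1).

**3 implies 1.** Apply Lemma B.4 with $C(n)=n$. It gives a set $\mathcal P\subset(0,\infty)$ with countable complement and a nonincreasing function $m:\mathcal P\to(0,\infty)$. At a price $c\in\mathcal P$, every single-point agent acting alone takes exactly $m(c)$ samples. Put $\tau=1/m$. Lemma B.2 then gives the following fact.

> $(*)$ Let $c\in\mathcal P$ and let the pooled information be $M$. An agent whose only point $y$ satisfies $y^\top M^{-1}y=\tau(c)$ is at a rest point with any weight in $[0,m(c)]$.

**Step 1. Every agent responds like a D-agent.** Let $c\in\mathcal P$, and abbreviate $\tau=\tau(c)$ and $m=m(c)$. Let $(L,w)$ be a rest point of any design space $X$. We claim that
$$z_i^\top L^{-1}z_i\le\tau\ \text{ for all } i,\quad\text{with equality if } w_i>0.\tag{5}$$
Put $M=ALA^\top+I-AA^\top\succ0$. Its local information on the span of $X$ is $L$.

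Suppose first that $x_i^\top M^{-1}x_i>\tau$ for some $i$. Take an orthonormal basis $q_1,\dots,q_d$ in which $q_1$ is a positive multiple of $M^{-1/2}x_i$. Set $y_j=\sqrt\tau M^{1/2}q_j$. Then
$$y_j^\top M^{-1}y_j=\tau,\qquad\sum_jm\,y_jy_j^\top=M,\qquad y_1=sx_i\ \text{ for some } 0<s<1.$$
Give each $y_j$ to a separate agent with weight $m$, and let the owner of $X$ contribute nothing. By $(*)$ and Lemma B.2, this is an equilibrium. But the $m$ samples at $y_1$ can be replaced by $s^2m$ samples at $x_i$. This contradicts statement 3.

Suppose next that $w_i>0$ and $x_i^\top M^{-1}x_i<\tau$. The matrix $M-AM_X(w)A^\top$ is positive semidefinite. Write it as $\sum_ju_jy_jy_j^\top$, where $u_j>0$ and each $y_j$ is scaled so that $y_j^\top M^{-1}y_j=\tau$. Since $u_jy_jy_j^\top\preceq M$, we have $u_j\le m$.

Let the owner of $X$ play $w$, and give each $y_j$ to a separate agent with weight $u_j$. Add one more agent, with weight $0$, who owns the multiple $\lambda x_i$ of variance $\tau$, where $\lambda>1$. By $(*)$, this is an equilibrium. The $w_i$ samples at $x_i$ can be replaced by $w_i/\lambda^2$ samples at $\lambda x_i$, again a contradiction. This proves (5).

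By Lemma B.3, every best response to $N$ at a price $c\in\mathcal P$ therefore maximizes
$$\log\det(N+M_X(w))-|w|/m\tag{6}$$
with $m=m(c)$. By strict concavity of $\log\det$, all maximizers of (6) give the same matrix $N+M_X(w)$. They consequently have the same total weight, which we denote by $n_N(m)$.

**Step 2. An envelope formula.** Fix $X$. The function $W_N$ in (1) is a finite supremum of affine functions of $c$. It is therefore convex and locally Lipschitz. If $w$ is a best response at $c$, then $-|w|$ is a subgradient of $W_N$ at $c$. Hence
$$W_N'(c)=-n_N(m(c))\quad\text{for almost every } c.\tag{7}$$
The $z_i$ span $\mathbb R^r$, so $N\preceq M_X(v)$ for some design $v$. By (C1),
$$W_0(c)\le W_N(c)\le W_0(c)+c|v|.\tag{8}$$
Thus $W_N(c)-W_{N'}(c)\to0$ as $c\to0$, for any $N,N'\succeq0$. Integrating (7) gives
$$W_N(c)-W_{N'}(c)=\int_0^c\big[n_{N'}(m(s))-n_N(m(s))\big]\,ds\tag{9}$$
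whenever the integrand is bounded.

**Step 3. The threshold $\tau$ is linear.** Fix $c\in\mathcal P$ and $\kappa\in(0,1)$. We use the design space
$$X=\Big(e_1,\ e_2,\ \frac{e_1+e_2}{\sqrt{2+2\kappa}}\Big).$$
We may take $A=(e_1,e_2)$, since a change of basis only conjugates the argument of $f_X$. Define
$$m_0=m(c),\qquad\sigma=\frac{\kappa}{1-\kappa^2},\qquad q_0=\sigma m_0,\qquad N_q=q\begin{pmatrix}1&-1\\-1&1\end{pmatrix}.$$

We first solve (6) for $N=N_q$, with $m\ge m_0$ and $q>0$ near $q_0$. Put
$$\ell=\min(q,\sigma m),\qquad T=\frac{m+\sqrt{m^2+4\ell^2}}2,\qquad L(m,q)=\begin{pmatrix}T&-\ell\\-\ell&T\end{pmatrix}.$$
Then $T^2-\ell^2=mT$. The sum $T+\ell$ is continuous and nondecreasing in $m$, and it exceeds $2q_0$ at $(m_0,q_0)$. We may therefore restrict $q$ to a neighborhood of $q_0$ in which
$$T+\ell>2\max(q,q_0)\quad\text{for all } m\ge m_0.\tag{10}$$
We have $L(m,q)=N_q+M_X(w)$ for the nonnegative weights
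$$w_1=w_2=T+\ell-2q,\qquad w_3=(2+2\kappa)(q-\ell).$$

At $L(m,q)$, the first two points have variance $1/m$. The third has variance $\frac{1+\ell/T}{(1+\kappa)m}$. Since
$$\frac\ell m=\frac{\ell/T}{1-(\ell/T)^2}$$
and $\ell\le\sigma m$, we have $\ell/T\le\kappa$. Equality holds when $\ell=\sigma m$, and in particular when $w_3>0$. By Lemma B.3, $w$ maximizes (6). Summing its entries gives
$$n_{N_q}(m)=2\psi(m,q)-2(1-\kappa)q,\qquad\text{where }\ \psi(m,q)=T-\kappa\ell.\tag{11}$$

We next show that $H(q)=W_{N_q}(c)-2(1-\kappa)cq$ has a local maximum at $q_0$. Let $Q=\begin{pmatrix}1&\kappa\\\kappa&1\end{pmatrix}$. Then $z_i^\top Qz_i=1$ for all three points, and $\langle Q,N_q\rangle=2(1-\kappa)q$. Hence
$$H(q)=\max\big\{f_X(L)-c\langle Q,L\rangle:\ L=N_q+M_X(w),\ w\ge0\big\}.$$
By (C2) and Step 1, this maximum is attained at $L(m_0,q)$. That matrix is also feasible in the problem defining $H(q_0)$. Indeed, the required weights are $T+\ell-2q_0$ on each of the first two points and $(2+2\kappa)(q_0-\ell)$ on the third. They are nonnegative by (10) and because $\ell\le\sigma m_0=q_0$. So $H(q)\le H(q_0)$.

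The function $\psi$ is $1$-Lipschitz in $q$, so (9) and (11) give
$$H(q)-H(q_0)=-2\int_0^c\big[\psi(m(s),q)-\psi(m(s),q_0)\big]\,ds.$$
Here $m(s)\ge m_0$ for all $s\in\mathcal P\cap(0,c]$. Define
$$\gamma(m)=\frac{2q_0}{\sqrt{m^2+4q_0^2}}-\kappa.$$
The left derivative of $\psi(m,\cdot)$ at $q_0$ is $\gamma(m)$ for every $m\ge m_0$. The right derivative is $\gamma(m)$ if $m>m_0$, and $0$ if $m=m_0$. Moreover,
$$\gamma(m_0)=\frac{2\kappa}{1+\kappa^2}-\kappa>0.$$
By dominated convergence, $H$ has one-sided derivatives at $q_0$. Since $q_0$ is a local maximum, $H'_+(q_0)\le0\le H'_-(q_0)$. This yields
$$0\le\int_0^c\gamma(m(s))\,\mathbf 1\{m(s)>m_0\}\,ds\le\int_0^c\gamma(m(s))\,ds\le0 .$$
So the last integral vanishes. Dividing by $\kappa$, we obtain
$$\frac{2m_0}{1-\kappa^2}\int_0^c\frac{ds}{\sqrt{m(s)^2+4q_0^2}}=c .$$

The function $m$ does not depend on $\kappa$. Let $\kappa\to0$, so that $q_0\to0$. The integrand is at most $1/m_0$, and dominated convergence gives
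$$c\,\tau(c)=2J(c)\quad\text{for all } c\in\mathcal P,\qquad\text{where } J(c)=\int_0^c\tau(s)\,ds .$$
The function $J(c)/c^2$ is positive and locally Lipschitz, and this identity makes its derivative vanish almost everywhere. Hence $J(c)=c^2/(2a)$ for some $a>0$, and $\tau(c)=c/a$ on $\mathcal P$.

**Step 4. Recovering the criterion.** Let $X$ be arbitrary again, and let $W^*_N$ be the value (1) for the criterion $a\log\det$. Since $m(c)=a/c$, the function $W_N^*$ also satisfies (7). So $W_N-W_N^*$ is a constant $b(N)$. Applying (8) to both criteria gives $|b(N)-b(0)|\le c|v|$ for every $c>0$. Thus $b(N)=b(0)$.

Let $N\succ0$, and choose $c\in\mathcal P$ with $c/a\ge\max_iz_i^\top N^{-1}z_i$. Then $w=0$ maximizes (6), so $n_N(m(c))=0$. Under both criteria, the only best response to $N$ is therefore $0$. We conclude that
$$f_X(N)-a\log\det N=W_N(c)-W_N^*(c)=b(0).$$
This is statement 1, with $b_X=b(0)$. ∎

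### A.2 Proof of Proposition 4.5

Suppose that at every price, every such instance has an equilibrium of waste $1$. Take $\mathcal P$, $m$ and $\varphi=\varphi_x$ from Lemma B.4, for any fixed $x\neq0$.

Since $C$ is not linear, its right derivative satisfies $C'_+(n_0)>C'_+(0)$ for some $n_0$. Since $m(c)\to\infty$ as $c\to0$, there are $c_1<c_0$ in $\mathcal P$ with $n_0\le m(c_0)<m(c_1)$.

The ratio $(C(n_0+h)-C(n_0))/C(h)$ is continuous and greater than $1$ for $h\in(0,m(c_1)]$. As $h\to0$, it tends to $C'_+(n_0)/C'_+(0)\in(1,\infty]$. Together with convexity, this gives an $\eta>0$ such that
$$C(n+h)-C(n)\ge(1+\eta)C(h)\qquad\text{for } n\ge n_0,\ \ 0<h\le m(c_1).\tag{12}$$

Let $c'<c$ lie in $\mathcal P\cap[c_1,c_0]$, and suppose that $m'=m(c')$ exceeds $m(c)$. Take $\mu\in[m(c),m')$ as in Lemma B.4(b). The optimality of $m'$ at price $c'$ and inequality (15) give
$$c'\big(C(m')-C(\mu)\big)\le\varphi(m')-\varphi(\mu)\le c\,C(m'-\mu).$$
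Letting $\mu\to m(c)$ and applying (12) yields $c/c'\ge1+\eta$.

So $m$ takes equal values at any two prices in $\mathcal P\cap[c_1,c_0]$ whose ratio is below $1+\eta$. Since $\mathcal P$ is dense, a finite chain of such prices joins $c_1$ to $c_0$. Hence $m(c_1)=m(c_0)$, a contradiction. ∎

### A.3 Proof of Theorem 5.2

**Upper bound.** Let $w$ be an equilibrium in $\mathbb R^d$, put $M=M(w)$, and suppose that $M(w')\succeq M$. By (3) and Lemma B.1,
$$v^-|w|\le\sum_iw_i\,x_i^\top M^{-1}x_i=d\le\sum_iw_i'\,x_i^\top M^{-1}x_i\le v^+|w'|.\tag{13}$$
Hence $\omega(w)\le v^+/v^-$.

**Lower bound.** Take any rest point $(L_1,w^1)$ of a list $Z_1$, with $w^1\ne0$ and average variance $v$. Take any rest point of a list $Z_2$, with matrix $L_2$, and a point $z_*$ of $Z_2$ with variance $g$. By Lemma B.2, $(L_2,0)$ is also a rest point. It suffices to show that $\mathrm{POA}(f,c)\ge g/v$.

**Step 1. The pooled information.** Fix $\varepsilon>0$ smaller than all eigenvalues of $L_1$ and $L_2$. For $\rho>0$, let $Z_3$ consist of the single point $\rho\in\mathbb R^1$. Applying (C2) with $N=2\varepsilon$, and then Lemma B.2, gives a rest point $(L_3,0)$ of $Z_3$ with $L_3\ge2\varepsilon$.

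Let $r_j$ be the rank of $Z_j$, and let $r=\max_jr_j$. Let $S=\sum_iw^1_iz_iz_i^\top$, where the sum is over $Z_1$. Then $\langle L_1^{-1},S\rangle=v|w^1|$, and
$$h:=\frac{\operatorname{tr}S}{\langle L_1^{-1},S\rangle}\ge\lambda_{\min}(L_1)>\varepsilon.$$
For an integer $n\ge r$, set
$$t=\frac{n+r}{v|w^1|},\qquad\Lambda=\frac{h(n+r)-\varepsilon n}{r},\qquad M=\begin{pmatrix}\varepsilon I_n&0\\0&\Lambda I_r\end{pmatrix}.$$
Since $h>\varepsilon$, we have $\Lambda\to\infty$ as $n\to\infty$. Take $n$ so large that $\Lambda$ exceeds all eigenvalues of $L_1$, $L_2$ and $L_3$.

**Step 2. The agents.** For $j=1,2,3$, define positive definite matrices $P_j$ and $R_j$ by
$$P_j^2=\frac{L_j^{-1}-\Lambda^{-1}I}{\varepsilon^{-1}-\Lambda^{-1}},\qquad R_j^2=I-P_j^2 .$$
They satisfy $P_j^2/\varepsilon+R_j^2/\Lambda=L_j^{-1}$.

Let $U\in\mathbb R^{n\times r_j}$ and $V\in\mathbb R^{r\times r_j}$ range over all matrices whose columns are distinct standard basis vectors with arbitrary signs. For each pair $(U,V)$, create an agent of type $j$ in $\mathbb R^{n+r}$ with design space $AZ_j$, where
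$$A=\begin{pmatrix}UP_j\\VR_j\end{pmatrix}.$$
Then $A^\top A=I$ and $A^\top M^{-1}A=L_j^{-1}$. Since $f$ is coordinate-free, we may use $A$ as this agent's basis. Her local information under $M$ is then $L_j$.

Averaging over the signs and positions gives, for every $z\in\mathbb R^{r_j}$,
$$\operatorname{avg}_{U,V}\ Azz^\top A^\top=\begin{pmatrix}\frac{\|P_jz\|^2}{n}I_n&0\\0&\frac{\|R_jz\|^2}{r}I_r\end{pmatrix}.\tag{14}$$

**Step 3. The equilibrium.** Replicate the type 1 agents equally often, until their number $K_1$ is at least $t$. Let each of them play $(t/K_1)w^1$, and let all other agents play $0$. Call this profile $w$.

By (14), $M(w)=\operatorname{diag}(\frac pnI_n,\frac qrI_r)$, where $p=t\langle P_1^2,S\rangle$ and $q=t\langle R_1^2,S\rangle$. These numbers satisfy
$$p+q=t\operatorname{tr}S=\varepsilon n+\Lambda r,\qquad\frac p\varepsilon+\frac q\Lambda=t\langle L_1^{-1},S\rangle=n+r .$$
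Since $\varepsilon\ne\Lambda$, the only solution is $p=\varepsilon n$ and $q=\Lambda r$. Thus $M(w)=M$. By Lemmas B.1 and B.2, $w$ is an equilibrium. Its total weight is $(n+r)/v$.

**Step 4. A cheaper design.** Spread weight $\varepsilon n/\|P_2z_*\|^2$ evenly over the points $Az_*$ of the type 2 agents. Spread weight $\Lambda r/(\rho^2R_3^2)$ evenly over the points of the type 3 agents. By (14), the resulting design $w'$ satisfies $M(w')\succeq M$.

We have $R_3^2\ge1-\varepsilon/L_3\ge\frac12$ and $\Lambda r\le h(n+r)$. Also,
$$\frac{\|P_2z_*\|^2}{\varepsilon}=\frac{g-\|z_*\|^2/\Lambda}{1-\varepsilon/\Lambda}\longrightarrow g\qquad(n\to\infty).$$
Therefore
$$\mathrm{POA}(f,c)\ge\liminf_{n\to\infty}\frac{|w|}{|w'|}\ge\frac{1/v}{1/g+2h/\rho^2}.$$
Since $h$ does not depend on $\rho$, letting $\rho\to\infty$ completes the proof. ∎

### A.4 Proof of Proposition 5.3

We show that $v^+=c/\alpha$ and $v^-=c/\beta$. The claim then follows from Theorem 5.2.

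Let $Q$ be a supergradient of $F_r$ at $L$. For nonzero $H\succeq0$ and small $t>0$,
$$F_r(L+tH)-F_r(L)\le t\langle Q,H\rangle\le F_r(L)-F_r(L-tH).$$
Dividing by $t$ and letting $t\to0$ gives
$$\alpha\langle L^{-1},H\rangle\le\langle Q,H\rangle\le\beta\langle L^{-1},H\rangle.$$
In particular, $Q\succeq0$. At a rest point, take $Q$ from Lemma B.3 and $H=z_iz_i^\top$. Every point then has variance at most $c/\alpha$, and every sampled point has variance at least $c/\beta$. So $v^+\le c/\alpha$ and $v^-\ge c/\beta$.

Conversely, let $Q$ be any supergradient at any $L\succ0$. Let $(\lambda_i,q_i)$ be orthonormal eigenpairs of $L^{1/2}QL^{1/2}$. Put $z_i=\sqrt{t_i}L^{1/2}q_i$, where $t_i=c/\lambda_i$ if $\lambda_i>0$, and $t_i>0$ is arbitrary otherwise. Point $i$ has variance $t_i$, and $z_i^\top Qz_i=t_i\lambda_i\le c$.

By Lemma B.3, $(L,0)$ is a rest point of this list. So is $(L,\delta e_i)$, whenever $\lambda_i>0$ and $\delta>0$ is small. Hence every $\lambda_i$ lies between $c/v^+$ and $c/v^-$. For nonzero $H\succeq0$, this gives
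$$\frac c{v^+}\langle L^{-1},H\rangle\le\langle Q,H\rangle\le\frac c{v^-}\langle L^{-1},H\rangle .$$
Integrate these bounds along the segment from $L$ to $L'\succeq L$, with $H=L'-L$. We obtain $\alpha\ge c/v^+$ and $\beta\le c/v^-$. ∎

### A.5 Proof of Proposition 5.4

The D-criterion is covered by Theorem 4.2. The other criteria are homogeneous of degree $-1$. So $w$ is an equilibrium at price $c$ if and only if $\sqrt c\,w$ is one at price $1$, and we may take $c=1$.

**A-, E- and Kiefer's criteria.** For an agent with a single point $x$, all these criteria equal $-1/L$. By Lemma B.3, she is at a rest point exactly when $x^\top M^{-1}x\le\|x\|$, with equality if she samples. So if all agents own one point, the equilibria are the maximizers of $\log\det M(w)-\sum_i\|x_i\|w_i$. In particular, they all have the same information matrix.

For $R>0$, take $d+2$ such agents, with the points
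$$x_1=e_1,\qquad x_j=Re_j\ \ (2\le j\le d),\qquad x_\pm=\tfrac R2e_2\pm\tfrac{\sqrt R}2e_1 .$$
The weights $w_1=1$, $w_j=1/R$ and $w_\pm=0$ give $M=\operatorname{diag}(1,R,\dots,R)$. The sampled points satisfy the equality, and $x_\pm^\top M^{-1}x_\pm=R/2<\|x_\pm\|$. This profile is therefore an equilibrium. It is the only one, because the strict inequality forces $w_\pm=0$, and $M$ then determines the other weights.

The same matrix results from weight $2/R$ on each of $x_\pm$ and weight $1/R$ on each of $x_3,\dots,x_d$. So the waste is at least $(R+d-1)/(d+2)$, which is unbounded.

**V-criterion.** Take $d$ agents. Agent $k$ owns $n-1$ copies of $e_k$ and one copy of $\rho e_{k+1}$, where indices are cyclic and $1<\rho^4<n-1$. Every information matrix has the form $\operatorname{diag}(m_1,\dots,m_d)$, and
$$u^{(k)}=-\frac{n-1}{n\,m_k}-\frac{\rho^2}{n\,m_{k+1}}-|w_{G_k}| .$$
At an equilibrium, the first-order condition for $e_k$ gives $m_k^2\ge(n-1)/n$ for all $k$. The marginal value of a sample at $\rho e_{k+1}$ is then
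$$\frac{\rho^4}{n\,m_{k+1}^2}\le\frac{\rho^4}{n-1}<1.$$
So the equilibria are exactly the profiles in which each agent $k$ puts total weight $\sqrt{(n-1)/n}$ on the copies of $e_k$ and none on her long point. The long points would give the same information with a factor $\rho^2$ fewer samples. Letting $n$ and $\rho$ grow proves the claim.

**G-criterion.** Consider a rest point of rank $r\le d$, and put $y_i=L^{-1/2}z_i$. The supergradients of $f_G$ at $L$ are the matrices $L^{-1/2}BL^{-1/2}$ with $B=\sum_ip_iy_iy_i^\top$, where $p$ is a probability vector supported on the longest $y_i$. By Lemma B.3, one such $B$ satisfies $y_i^\top By_i\le1$ for all $i$, with equality at sampled points.

Averaging these inequalities with the weights $p_i$ gives $\operatorname{tr}B^2\le1$. Hence the largest variance, which equals $\operatorname{tr}B$, is at most $\sqrt d$. Also $B\preceq I$, so every sampled point has variance $\|y_i\|^2\ge1$. The argument of (13) now gives $\mathrm{POA}_d\le\sqrt d$.

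For the lower bound, let $d$ single-point agents own $e_1,\dots,e_d$ and take one sample each. Add an agent who owns all the points $d^{1/4}e_i$ and takes no samples. At $L=I$, the uniform vector $p$ gives her the supergradient $d^{-1/2}I$, which satisfies the condition of Lemma B.3. So this profile is an equilibrium. It uses $d$ samples, while $\sqrt d$ samples at her points give the same information. ∎

## B Supporting Lemmas

The first lemma is the Schur complement identity that also underlies the analysis in [6].

**Lemma B.1 (Localization).** *Let $M(w)\succ0$ and put $N_k=L_k(w)-M_{X_k}(w_{G_k})$. Then $N_k\succeq0$. If agent $k$ deviates to a design $v$, her utility before costs is $f_{X_k}(N_k+M_{X_k}(v))$. In particular, with linear costs, $w$ is an equilibrium if and only if every $(L_k(w),w_{G_k})$ is a rest point.*

*Proof.* Extend the columns of $A_k$ to an orthonormal basis of $\mathbb R^d$. In this basis, $L_k(w)$ is the Schur complement of the lower right block of $M(w)$, and that block is positive definite. (If $X_k$ spans $\mathbb R^d$, the block is empty.)

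A deviation to $v$ adds $M_{X_k}(v)-M_{X_k}(w_{G_k})$ to the upper left block and changes nothing else. So the new Schur complement is $N_k+M_{X_k}(v)$. It is positive semidefinite, and it is singular exactly when the new pooled matrix is. Taking $v=0$ gives $N_k\succeq0$. ∎

**Lemma B.2 (Scaling down).** *With linear costs, if $(L,w)$ is a rest point and $0\le t\le1$, then $(L,tw)$ is a rest point.*

*Proof.* Let $N=L-M_X(w)$. Playing $v$ against $N+(1-t)M_X(w)$ gives the utility of playing $v+(1-t)w$ against $N$, plus the constant $c(1-t)|w|$. This is maximized at $v=tw$. ∎

The next lemma is the standard optimality condition for a concave function on the orthant, combined with the chain rule for supergradients [14, Theorems 23.9 and 27.4].

**Lemma B.3 (Optimality conditions).** *Let $F$ be finite and concave on positive definite matrices, and $-\infty$ elsewhere. Suppose that $w\ge0$ and $L=N+M_X(w)\succ0$. Then $w$ maximizes $F(N+M_X(v))-\sum_ic_iv_i$ over $v\ge0$ if and only if some supergradient $Q$ of $F$ at $L$ satisfies $z_i^\top Qz_i\le c_i$ for all $i$, with equality when $w_i>0$. For $F=\log\det$, the only supergradient is $L^{-1}$.*

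The last lemma concerns an agent who owns a single point $x$. Call $\mu=1/(x^\top M^{-1}x)$ her *level*. Her local information is $\|x\|^2\mu$, and by Lemma B.1 each unit of her own weight raises her level by one. Put $\varphi_x(\mu)=f_{(x)}(\|x\|^2\mu)$.

We allow any cost $C$ as in Section 4.2, linear or not. Such a function is continuous, strictly increasing and superadditive.

**Lemma B.4 (Single-point agents agree).** *Let $d\ge2$. Suppose that at every price, every instance with at most $d+1$ single-point agents has an equilibrium of waste $1$. Then there are a set $\mathcal P\subset(0,\infty)$ with countable complement and a nonincreasing function $m:\mathcal P\to(0,\infty)$ with the following properties.*

*(a) For all $x\ne0$ and $c\in\mathcal P$, the unique maximizer of $\varphi_x(\mu)-cC(\mu)$ is $m(c)$.*

*(b) For all $x\ne0$ and $c\in\mathcal P$, there are levels $\mu\ge m(c)$, arbitrarily close to $m(c)$, such that*
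$$\varphi_x(\mu+n)-\varphi_x(\mu)\le c\,C(n)\quad\text{for all } n\ge0.\tag{15}$$

*(c) $m(c)\to\infty$ as $c\to0$.*

*Proof.* Suppose that the sampled points of an equilibrium form a basis. Then the level of each sampling agent equals her own weight, so she has no outside information.

Applying this to an instance that consists of a basis containing $x$ shows that
$$V_x(c)=\max_{\mu>0}\ \{\varphi_x(\mu)-cC(\mu)\}$$
is attained. The function $V_x$ is convex, and $-C(\mu)$ is a subgradient at $c$ for every maximizer $\mu$. Wherever $V_x$ is differentiable, the maximizer $m_x$ is therefore unique, and $V_x'(c)=-C(m_x)$.

Let $x$ and $y$ be linearly independent, and let $V_x$ and $V_y$ be differentiable at $c$. For $s\in(0,1)$, put $t=(1-s)/2$ and $z=(x-sy)/t$. Extend $(y,z)$ to a basis of $\mathbb R^d$. Consider the instance whose $d+1$ agents own these basis vectors and $x$.

Since $x=sy+tz$, the Cauchy–Schwarz inequality gives
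$$xx^\top\preceq(s+t)\,(s\,yy^\top+t\,zz^\top).$$
So one sample at $x$ can be replaced by $(s+t)^2<1$ samples at $y$ and $z$. An equilibrium of waste $1$ must therefore have $w_x=0$. Its sampled points are the basis, so $w_y=m_y$, and
$$x^\top M^{-1}x=\frac{s^2}{w_y}+\frac{t^2}{w_z}>\frac{s^2}{m_y}.$$
Thus the owner of $x$ has a level $\mu<m_y/s^2$. She takes no samples, so (15) holds at this level.

Suppose that $\mu<m_x$. Then (15) and superadditivity give
$$\varphi_x(m_x)-\varphi_x(\mu)\le c\,C(m_x-\mu)\le c\,\big(C(m_x)-C(\mu)\big).$$
This would make $\mu$ a second maximizer, which is impossible. Hence
$$m_x\le\mu<m_y/s^2.\tag{16}$$
Letting $s\to1$ gives $m_x\le m_y$, and by symmetry $m_x=m_y$.

So $V_x'=V_y'$ outside a countable set, and $V_x-V_y$ is constant. The same holds for parallel vectors, by comparing both with a third vector. All the functions $V_x$ therefore have the same set $\mathcal P$ of points of differentiability, and on $\mathcal P$ they have a common maximizer $m(c)$. It is nonincreasing because $V_x$ is convex. This proves (a), and (16) proves (b).

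For (c), suppose that $m\le B$ on $\mathcal P$. Then $\varphi_x(2B)-cC(2B)\le\varphi_x(B)$ for all $c\in\mathcal P$. Letting $c\to0$ contradicts (C1). So $m$ is unbounded, and (c) follows because $m$ is nonincreasing. ∎
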